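\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cv}{\chi_{\mathrm v}}
\newcommand{\cw}{\chi_{\mathrm w}}
\newcommand{\ew}{\eta_{\mathrm w}}
\newcommand{\Qv}{Q_{\mathrm v}}
\newcommand{\so}{\sigma_{\mathrm o}}
\newcommand{\lmax}{\overline{\lambda}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Moving horizon estimation of states and time-varying parameters under unknown and weak observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear systems whose states are exponentially detectable and whose time-varying parameters have non-expansive dynamics but are not always observable. For this class, Schiller and M\"uller bounded the error of a moving horizon estimator that must be told whether its estimate and the unknown true trajectory form an observable pair. We give an estimator that needs no such information. It has a fixed, sufficiently long horizon and moves the parameter estimate only as far as a worst-case test on the data permits. Its optimization problems are assumed to be solved globally. The error bound contracts according to an observability level of the true trajectory, which the estimator does not know. If a positive threshold is placed on the levels to be used, only the parameter drift accumulates in the bound, and other disturbances enter through their peak value. Without a threshold, the error vanishes under summable disturbances whenever the levels have a divergent sum. This last result holds deterministically if the parameter set and the Lyapunov function of the parameter dynamics are convex, and almost surely for a randomized update in general. A scalar example shows that no weaker condition on the levels suffices for any estimator.
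\end{abstract}

\noindent\textit{Keywords:} Moving horizon estimation, parameter estimation, weak excitation, robust stability.

\section{Introduction}

Model parameters drift, and the measurements reveal them only while the system is suitably excited. An estimator that adapts during the remaining periods can be driven away from the true values, while one that never adapts cannot follow the drift. For a nonlinear system it is hard to tell the two kinds of period apart, because excitation depends on the unknown state. In this paper, we develop a moving horizon estimation (MHE) scheme whose guarantees do not require this distinction to be made.

When the model is known, MHE is robustly stable under incremental input/output-to-state stability (i-IOSS) and a condition on the horizon \citep{Allan2021,Knuefer2023,Schiller2023c}. Loss of excitation was addressed by regularization in \citet{Sui2011}, and non-uniform observability was studied by \citet{Flayac2023}. \citet{Muntwiler2023} regularize towards a fixed parameter guess. This needs no information about excitation and gives practical stability of the state estimate, but no parameter convergence.

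The closest results are those of \citet{Schiller2023d} for constant parameters and of \citet{Schiller2024} for time-varying ones. The main theorem of the latter paper gives an error bound that contracts once per observable window. It has three limitations. First, the scheme branches on whether the optimal and the \emph{true} trajectory form an observable pair. Ways to check this in practice are discussed in both papers, but the theorem presupposes the exact answer at every step. Second, observability is a yes-or-no property, so weakly informative windows contribute nothing. Moreover, only windows ending at $t,t-N,t-2N,\dots$ count at time $t$, where $N$ is the horizon. Third, all disturbances, including measurement noise, are summed over each unobservable period.

Weak excitation has also been studied for regression models. Dynamic regressor extension and mixing gives convergence if a scalar excitation signal is not square summable \citep{Aranovskiy2017,Ortega2019}. Finite-time estimators without persistent excitation appear in \citet{Wang2020} and \citet{Johnson2026}, and inputs with vanishing excitation are designed in \citet{Oveissi2026}. These methods use a linear or otherwise structured dependence on the parameters, which we do not assume.

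We remove the three limitations for the system class of \citet{Schiller2024}. Our scheme computes a candidate parameter and the largest step towards it that is safe for \emph{every} trajectory consistent with the current window. The key fact is that in an observable window this step can be small only if the present estimate is already good (Lemma~\ref{lem:param}). The estimator therefore never has to find out whether the window is observable. Theorem~\ref{thm:main} bounds the error in terms of observability levels $\alpha_t\in[0,1]$ of the true trajectory. With a deterministic accept-or-reject rule, it yields a bound of the same form as that of \citet{Schiller2024}, and a second one in which only the drift accumulates. With fractional steps, which need either convexity or randomization, it yields convergence under summable disturbances whenever $\sum_t\alpha_t=\infty$. This condition is sharp over the class (Proposition~\ref{prop:lower}). The price is that three optimization problems of fixed size, in general non-convex and non-smooth, must be solved globally at each step.

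Several ingredients have classical origins. Worst-case reasoning over all data-consistent models comes from set-membership estimation \citep{Milanese1991}, although we need no disturbance bound. Steps that almost do not increase the distance to any possible target are the idea behind quasi-Fej\'er sequences \citep{Combettes2001}. Adapting to an unknown accuracy through comparisons is in the spirit of \citet{Lepskii1990}, and our threshold acts like a dead zone \citep{Ioannou2012}.

\paragraph{Notation.}
The integers in $[a,b]$ are denoted by $\I_{[a,b]}$, and $[a]_+=\max\{a,0\}$. For $P\succeq0$, let $\|v\|_P=\sqrt{v^\top Pv}$. For $A,B\succ0$, $\lmax(A,B)$ is the smallest $\lambda$ with $A\preceq\lambda B$. Empty sums are zero and empty products are one.

\section{Problem setup}

Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,z_t,u_t,w_t),\\
z_{t+1}&=g(z_t,u_t,w_t),\\
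y_t&=h(x_t,z_t,u_t,w_t),
\end{align}
\end{subequations}
where $x_t$ is the state, $z_t$ the parameter, $u_t$ a known input, $w_t$ an unknown disturbance, and $y_t$ the output. The maps $f,g,h$ are continuous. Known closed subsets $\mathbb X,\mathbb Z,\mathbb U,\mathbb W,\mathbb Y$ of the respective Euclidean spaces describe constraints, and they may be unbounded. Let $\mathbb D$ be the set of $(x,z,u,w)\in\mathbb X\times\mathbb Z\times\mathbb U\times\mathbb W$ at which $f$, $g$, and $h$ take values in $\mathbb X$, $\mathbb Z$, and $\mathbb Y$. A \emph{trajectory} is a solution of \eqref{eq:sys} that stays in $\mathbb D$. Starting from $\hat x_0\in\mathbb X$ and $\hat z_0\in\mathbb Z$, we want to compute estimates $\hat x_t,\hat z_t$ from $\{(u_j,y_j)\}_{j<t}$.

\begin{assum}[Non-expansive parameter dynamics]\label{ass:V}
There are a function $V:\mathbb Z\times\mathbb Z\to\mathbb R_{\ge0}$ and matrices $\underline V,\overline V\succ0$, $\Qv\succeq0$ such that $\|z-\tilde z\|_{\underline V}\le V(z,\tilde z)\le\|z-\tilde z\|_{\overline V}$ on $\mathbb Z\times\mathbb Z$ and
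\begin{equation}\label{eq:V}
V(g(z,u,w),g(\tilde z,u,\tilde w))\le V(z,\tilde z)+\|w-\tilde w\|_{\Qv}
\end{equation}
for all $(x,z,u,w),(\tilde x,\tilde z,u,\tilde w)\in\mathbb D$. Moreover, $g(z,u,0)\in\mathbb Z$ on $\mathbb Z\times\mathbb U$, and \eqref{eq:V} also holds with any $(z,w)\in\mathbb Z\times\{0\}$.
\end{assum}

This is the bounded-energy bounded-state condition of \citet{Schiller2024}. Its last sentence says that disturbance-free predictions are admissible, which their analysis also uses. For $g(z,u,w)=z+B_{\mathrm z}w$, one can take $V(z,\tilde z)=\|z-\tilde z\|$ and $\Qv=B_{\mathrm z}^\top B_{\mathrm z}$. We call
\[
d_t:=\|w_{t-1}\|_{\Qv}
\]
the \emph{drift}. In the example just given, it ignores all disturbances that do not act on $z$.

\section{Detectability and observability concepts}

The states are required to be detectable when the parameter is viewed as an input, again as in \citet{Schiller2024}.

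\begin{assum}[Exponential i-IOSS]\label{ass:W}
There are a function $W:\mathbb X\times\mathbb X\to\mathbb R_{\ge0}$, matrices $\underline W,\overline W,S_{\mathrm w},Q_{\mathrm w},R_{\mathrm w}\succ0$, and $\ew\in(0,1)$ such that $\|x-\tilde x\|^2_{\underline W}\le W(x,\tilde x)\le\|x-\tilde x\|^2_{\overline W}$ on $\mathbb X\times\mathbb X$ and
\begin{align}
W(f(x,z,u,w),f(\tilde x,\tilde z,u,\tilde w))\le{}&\ew W(x,\tilde x)+\|z-\tilde z\|_{S_{\mathrm w}}^2+\|w-\tilde w\|_{Q_{\mathrm w}}^2\nonumber\\
&+\|h(x,z,u,w)-h(\tilde x,\tilde z,u,\tilde w)\|_{R_{\mathrm w}}^2\label{eq:W}
\end{align}
for all $(x,z,u,w),(\tilde x,\tilde z,u,\tilde w)\in\mathbb D$.
\end{assum}

Fix any weight $Q$ with $Q\succeq\Qv$ and $Q\succeq Q_{\mathrm w}$. For states, parameters, and disturbances we abbreviate
\[
|x|:=\|x\|_{\overline W},\qquad |z|:=\|z\|_{\overline V},\qquad |w|:=\|w\|_Q .
\]
Let $\cv:=\lmax(\overline V,\underline V)^{1/2}$ and $\cw:=\lmax(\overline W,\underline W)^{1/2}$. Both may be assumed to be at least one. Then
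\begin{equation}\label{eq:equiv}
V(z,\tilde z)\le|z-\tilde z|\le\cv V(z,\tilde z),\qquad |x-\tilde x|\le\cw\sqrt{W(x,\tilde x)}.
\end{equation}

For a horizon $N\ge1$ and a time $t\ge1$, let $N_t:=\min\{t,N\}$. We denote by $\F_t$ the set of trajectory segments $\xi$ on $\I_{[t-N_t,t]}$ that have the inputs $u_j$ and produce the measured outputs $y_j$ for $j\in\I_{[t-N_t,t-1]}$. Their components are written $x_j(\xi),z_j(\xi),w_j(\xi)$. The set $\F_t$ is closed, is known to the estimator, and contains the true segment $\xi^\circ$.

\begin{defn}[Observability level]\label{def:level}
Let $\sigma>0$. For $t\ge N$, the level $\alpha_t$ is the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{eq:level}
\alpha|z_t(\xi)-z_t|\le\alpha\sigma|x_{t-N}(\xi)-x_{t-N}|+\sum_{j=t-N}^{t-1}|w_j(\xi)-w_j|\quad\text{for all }\xi\in\F_t .
\end{equation}
For $t<N$, we set $\alpha_t:=0$.
\end{defn}

Inequality \eqref{eq:level} is a closed condition on $\alpha$ and holds for $\alpha=0$. Hence the level is always defined and imposes no assumption. It measures how much the disturbances must change to explain the same outputs with another parameter. For given $N,\sigma,Q$, it depends on the true trajectory only.

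In \citet{Schiller2024}, two segments on $\I_{[t-N,t]}$ with the same inputs are called an \emph{observable pair} if their differences satisfy
\begin{equation}\label{eq:pair}
\|\Delta z_{t-N}\|_{S_{\mathrm o}}^2\le\eta_{\mathrm o}^N\|\Delta x_{t-N}\|^2_{P_{\mathrm o}}+\sum_{j=t-N}^{t-1}\big(\|\Delta w_j\|^2_{Q_{\mathrm o}}+\|\Delta y_j\|^2_{R_{\mathrm o}}\big),
\end{equation}
where $S_{\mathrm o},P_{\mathrm o},Q_{\mathrm o},R_{\mathrm o}\succ0$ and $\eta_{\mathrm o}\in[0,1)$ are fixed. To relate the two notions, put $\so:=\big(\lmax(\overline V,S_{\mathrm o})\lmax(P_{\mathrm o},\overline W)\eta_{\mathrm o}^N\big)^{1/2}$.

\begin{lem}\label{lem:pairs}
Let Assumption~\ref{ass:V} hold, let $t\ge N$, and suppose that $\xi^\circ$ forms an observable pair with every $\xi\in\F_t$. If $\cv\so\le\sigma$, then $\alpha_t\ge\alpha$ for every $\alpha\in(0,1]$ with $Q\succeq2\alpha^2\cv^2\big(\lmax(\overline V,S_{\mathrm o})Q_{\mathrm o}+\Qv\big)$.
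\end{lem}

\begin{proof}
By \eqref{eq:V} and \eqref{eq:equiv}, $|\Delta z_t|\le\cv(|\Delta z_{t-N}|+\sum_j\|\Delta w_j\|_{\Qv})$. Taking the square root of \eqref{eq:pair}, where $\Delta y_j=0$, we obtain
\[
|\Delta z_t|\le\cv\so|\Delta x_{t-N}|+\sum_j\cv\Big(\lmax(\overline V,S_{\mathrm o})^{1/2}\|\Delta w_j\|_{Q_{\mathrm o}}+\|\Delta w_j\|_{\Qv}\Big).
\]
Since $(a+b)^2\le2a^2+2b^2$, the $j$th summand is at most $|\Delta w_j|/\alpha$.
\end{proof}

Such windows therefore have a uniformly positive level for every $Q$, and level one if $Q$ is large enough.

\section{Moving horizon estimation}

We describe the scheme in Section~\ref{sec:design}, bound its error in Section~\ref{sec:analysis}, and give lower bounds in Section~\ref{sec:sharp}.

\subsection{Design}\label{sec:design}

Choose a threshold $\eps\in[0,1]$, a horizon $N$, and a contraction factor $\mu$ with
\begin{equation}\label{eq:horizon}
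\rho:=2\cw\ew^{N/2}<\mu<1 .
\end{equation}
The requirement $\rho<1$ is the horizon condition used by \citet{Schiller2023c} for known parameters. Define
\begin{equation}\label{eq:const}
\beta:=\Big(\lmax(S_{\mathrm w},\underline V)\sum_{j=0}^{N-1}\ew^j\Big)^{1/2},\quad
\kappa:=\frac{\mu-\rho}{2\beta\cv\cw},\quad
c:=\frac{\mu}{16\cv},\quad
\sigma:=\mu c\kappa .
\end{equation}
From now on, levels refer to this value of $\sigma$. For $\xi\in\F_t$, let
\[
\omega(\xi):=\sum_{j=t-N_t}^{t-1}|w_j(\xi)|,\qquad s(\xi):=\sigma|x_{t-N_t}(\xi)-\hat x_{t-N_t}| .
\]
At each time $t\ge1$, the estimator performs the following steps. Ties are broken by any fixed rule.

\paragraph{1. State estimate.}
Set $\hat x_t:=x_t(\xi^*)$, where $\xi^*$ minimizes
\begin{equation}\label{eq:J}
J_t(\xi):=\ew^{N_t/2}|x_{t-N_t}(\xi)-\hat x_{t-N_t}|+\beta|z_{t-N_t}(\xi)-\hat z_{t-N_t}|+(1+\beta)\omega(\xi)
\end{equation}
over $\F_t$. A minimizer exists because $\F_t$ is non-empty and closed, and $J_t$ is coercive in the initial values and disturbances, which determine $\xi$ continuously.

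\paragraph{2. Prediction and candidate.}
Let $\bar z_t:=g(\hat z_{t-1},u_{t-1},0)$. If $t<N$, set $\zeta_t:=\bar z_t$ and $\theta_t:=0$, and go to Step~4. Otherwise, solve
\begin{equation}\label{eq:cand}
\min_{\xi\in\F_t}\ \omega(\xi)\quad\text{subject to}\quad s(\xi)\le c|z_t(\xi)-\bar z_t| ,
\end{equation}
and let $\zeta_t$ be the value of $z_t(\xi)$ at a minimizer. If the minimum is not attained, let $\zeta_t$ be a limit point of $z_t(\xi)$ along a minimizing sequence. If \eqref{eq:cand} is infeasible or no such limit point exists, set $\zeta_t:=\bar z_t$. In all cases, $\zeta_t\in\mathbb Z$.

\paragraph{3. Test.}
Let $\theta_t^*$ be the largest $\theta\in[0,1]$ such that
\begin{equation}\label{eq:test}
\theta\Big(|\zeta_t-z_t(\xi)|-8c|\bar z_t-z_t(\xi)|-2s(\xi)\Big)\le2\omega(\xi)\quad\text{for all }\xi\in\F_t .
\end{equation}
If $q(\xi)$ denotes the bracket, then $\theta_t^*=\min\{1,\inf_{q(\xi)>0}2\omega(\xi)/q(\xi)\}$, so this is one more minimization over $\F_t$. Set $\theta_t:=\theta_t^*$ if $\theta_t^*\ge\eps$, and $\theta_t:=0$ otherwise.

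\paragraph{4. Update.}
Apply one of the following rules, the same one at all times.
\begin{enumerate}[(a)]
\item \emph{Switching}, for $\eps=1$. Set $\hat z_t:=\zeta_t$ if $\theta_t=1$, and $\hat z_t:=\bar z_t$ if $\theta_t=0$.
\item \emph{Averaging}, for any $\eps$, provided that $\mathbb Z$ and all functions $V(\cdot,z)$ are convex. Set $\hat z_t:=(1-\theta_t)\bar z_t+\theta_t\zeta_t$.
\item \emph{Random switching}, for any $\eps$. Using a fresh random draw, set $\hat z_t:=\zeta_t$ with probability $\theta_t$, and $\hat z_t:=\bar z_t$ otherwise. For this rule, the true trajectory is taken to be fixed independently of the draws.
\end{enumerate}

The estimator stores $N$ past estimates and $N$ input-output samples. It uses neither the levels nor a bound on the disturbances.

\begin{rem}
The test asks that, in every explanation of the data, the candidate be clearly better than the prediction, up to a slack that grows with the disturbances this explanation needs. Simply moving to the nearest parameter that fits the data is not safe. For a scalar parameter $z=0$ with output $y=|z-u|$, an estimate $\hat z>0$, and $u=0.9\hat z$, the parameters that fit are $0$ and $1.8\hat z$. The second is nearer, so repeating this step makes the error grow exponentially without any noise.
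\end{rem}

\subsection{Stability analysis}\label{sec:analysis}

Throughout this section, Assumptions~\ref{ass:V} and~\ref{ass:W} and condition \eqref{eq:horizon} hold. We measure the error by
\[
\Gamma_t:=\max\{V(\hat z_t,z_t),\ \kappa|\hat x_t-x_t|\},\qquad t\ge0,
\]
which is equivalent to the norm of the joint error by \eqref{eq:equiv}. To cover the first $N-1$ steps, we put $\Gamma_j:=3\cw\Gamma_0/\mu$ for $j<0$. Further, let
\[
\omega_t:=\sum_{j=t-N_t}^{t-1}|w_j|,\qquad
K:=\max\Big\{1+\frac1\beta,\frac1c\Big\},\qquad
a_t:=\begin{cases}\alpha_t,&\alpha_t\ge\eps,\\0,&\alpha_t<\eps.\end{cases}
\]
Note that $d_t\le\omega_t$, $c\le1/16$, and $K\ge16$.

The next two lemmas describe one step of the estimator. They are proved in Appendices~\ref{app:state} and~\ref{app:param}.

\begin{lem}\label{lem:state}
For all $t\ge1$,
\begin{equation}\label{eq:P1}
\kappa|\hat x_t-x_t|\le\mu\Gamma_{t-N}+K\omega_t .
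\end{equation}
\end{lem}

\begin{lem}\label{lem:param}
For all $t\ge1$,
\begin{align}
V(\bar z_t,z_t)&\le\Gamma_{t-1}+d_t,\label{eq:P2}\\
V(\zeta_t,z_t)&\le\mu\max\{\Gamma_{t-1},\Gamma_{t-N}\}+K\omega_t/\theta_t&&\text{if }\theta_t>0,\label{eq:P3}\\
V(\bar z_t,z_t)&\le\mu\Gamma_{t-N}+K\omega_t/a_t&&\text{if }\theta_t<a_t.\label{eq:P4}
\end{align}
\end{lem}

Inequality \eqref{eq:P3} shows that a step allowed by the test is safe at every level. Inequality \eqref{eq:P4} takes the place of observability monitoring: if the step is smaller than the unknown level would justify, the prediction already satisfies a contraction estimate.

We call a deterministic sequence $\{\gamma_j\}_{j\ge1}$ in $[\mu,1]$ a \emph{schedule} if the product of any $N$ consecutive terms is at least $\mu$. Schedules occur only in the analysis. For a given schedule, let
\begin{equation}\label{eq:Phi}
\Phi_{r,t}:=\prod_{j=r+1}^{t}\big(1-(1-\gamma_j)a_j\big).
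\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:V} and~\ref{ass:W} and condition \eqref{eq:horizon} hold. Consider the estimator of Section~\ref{sec:design} with rule~(a), or with rule~(b) under its convexity condition. Then, for every trajectory, all initial estimates, every schedule, every $\delta\ge0$, and all $t\ge0$,
\begin{equation}\label{eq:main}
\Gamma_t\le\frac{3\cw}{\mu}\,\Phi_{0,t}\,\Gamma_0+\frac{K\delta}{1-\mu}+\sum_{r=1}^{t}\Phi_{r,t}\Big(d_r+3K[\omega_r-\eps\delta]_+\Big).
\end{equation}
With rule~(c), which needs no convexity, the same bound holds for the expectation of $\Gamma_t$.
\end{thm}

We point out some consequences before giving the proof.
\begin{itemize}
\item With $\delta=0$, the error is bounded by a constant times the initial error plus the sum of the disturbance norms, even if all levels are zero.
\item The constant schedule $\gamma_j=\mu^{1/N}$ gives
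\begin{equation}\label{eq:exp}
\Phi_{r,t}\le\exp\Big(-(1-\mu^{1/N})\sum_{j=r+1}^ta_j\Big).
\end{equation}
Thus, for $\eps=0$, every window contributes in proportion to its level. If the sum of the $a_j$ over every interval of some fixed length has a positive lower bound, then \eqref{eq:main} with $\delta=0$ is a robust global exponential stability estimate.
\item For $\eps>0$, the choice $\delta=\max_{r\le t}\omega_r/\eps$ gives
\begin{equation}\label{eq:peak}
\Gamma_t\le\frac{3\cw}{\mu}\Phi_{0,t}\Gamma_0+\frac{KN}{\eps(1-\mu)}\max_{r<t}|w_r|+\sum_{r=1}^t\Phi_{r,t}d_r .
\end{equation}
Only the drift is summed. If $\Qv=0$, as for constant parameters, bounded disturbances give a bounded error however long the unobservable periods last.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b:=K\delta/(1-\mu)$ and $n_t:=K[\omega_t-\eps\delta]_+$. For every real $G$ and every $p\in(0,1]$ with $p\ge\eps$,
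\begin{equation}\label{eq:shift}
\mu G+\frac{K\omega_t}{p}-b=\mu(G-b)+\frac{K(\omega_t-p\delta)}{p}\le\mu(G-b)+\frac{n_t}{p}.
\end{equation}
Let $B_j:=3\cw\Gamma_0/\mu$ and $\gamma_j:=1$ for $j\le0$, and define
\[
B_t:=\max\{\Gamma_t-b,\ \gamma_tB_{t-1}\},\qquad t\ge1 .
\]
Then $B_j\ge\max\{0,\Gamma_j-b,\gamma_jB_{j-1}\}$ for all integers $j$. Fix $t\ge1$. By the definition of a schedule,
\[
\mu B_{t-N}\le\gamma_t\gamma_{t-1}\cdots\gamma_{t-N+1}B_{t-N}\le\gamma_tB_{t-1}.
\]
Since also $\mu\le\gamma_t$, it follows that
\begin{equation}\label{eq:delay}
\mu\big(\max\{\Gamma_{t-1},\Gamma_{t-N}\}-b\big)\le\gamma_tB_{t-1}.
\end{equation}

For $z\in\mathbb Z$, consider
\[
\psi(z):=\max\{V(z,z_t)-b,\ \kappa|\hat x_t-x_t|-b,\ \gamma_tB_{t-1}\},
\]
so that $B_t=\psi(\hat z_t)$. By \eqref{eq:P1}, \eqref{eq:shift} with $p=1$, and \eqref{eq:delay}, the last two entries of this maximum are at most $\gamma_tB_{t-1}+n_t$. We bound the first entry by Lemma~\ref{lem:param}. Positive values of $\theta_t$ and $a_t$ lie in $[\eps,1]$, so \eqref{eq:shift} applies to them. Using \eqref{eq:delay} again, we get
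\begin{align}
\psi(\bar z_t)&\le B_{t-1}+d_t+n_t,\label{eq:psi1}\\
\psi(\bar z_t)&\le\gamma_tB_{t-1}+n_t/a_t&&\text{if }\theta_t<a_t,\label{eq:psi2}\\
\psi(\zeta_t)&\le\gamma_tB_{t-1}+n_t/\theta_t&&\text{if }\theta_t>0.\label{eq:psi3}
\end{align}

Under rules (a) and (b), let $\bar B_t:=B_t$. Under rule (c), let $\bar B_t$ be the conditional expectation of $B_t$ given the draws before time $t$. These draws determine $\psi$, $\bar z_t$, $\zeta_t$, and $\theta_t$. They have finitely many outcomes, so all expectations exist. In each case,
\[
\bar B_t\le(1-\theta_t)\psi(\bar z_t)+\theta_t\psi(\zeta_t).
\]
This is an equality for (a) and (c), and it follows from the convexity of $\psi$ for (b). With $p_t:=\max\{\theta_t,a_t\}$, the right-hand side equals
\[
(1-p_t)\psi(\bar z_t)+(p_t-\theta_t)\psi(\bar z_t)+\theta_t\psi(\zeta_t).
\]
We apply \eqref{eq:psi1}, \eqref{eq:psi2}, and \eqref{eq:psi3} to these three terms, in this order. Each bound is available whenever its coefficient is non-zero, and each term contributes at most $n_t$ to the disturbance part. Hence
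\begin{equation}\label{eq:rec}
\bar B_t\le\big(1-(1-\gamma_t)p_t\big)B_{t-1}+d_t+3n_t .
\end{equation}
Since $B_{t-1}\ge0$, we may replace $p_t$ by the deterministic number $a_t$. Iterating the resulting inequality, after taking expectations under rule (c), and using $\Gamma_t\le B_t+b$ proves \eqref{eq:main}.
\end{proof}

The first corollary states the result in the form used by \citet{Schiller2024}. It needs neither convexity nor randomization.

\begin{cor}\label{cor:windows}
Under the assumptions of Theorem~\ref{thm:main}, use rule (a). Let $t_1>\dots>t_k$ be any times in $\I_{[N,t]}$ that have level one and are at least $N$ apart. Put $t_0:=t$ and $t_{k+1}:=0$. Then
\begin{align}
\Gamma_t&\le3\cw\mu^{k-1}\Gamma_0+(1+3KN)\sum_{m=0}^k\mu^{[m-1]_+}\sum_{r=t_{m+1}}^{t_m-1}|w_r|,\label{eq:cor1}\\
\Gamma_t&\le3\cw\mu^{k-1}\Gamma_0+\frac{KN}{1-\mu}\max_{r<t}|w_r|+\sum_{m=0}^k\mu^{[m-1]_+}\sum_{r=t_{m+1}}^{t_m-1}\|w_r\|_{\Qv}.\label{eq:cor2}
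\end{align}
\end{cor}

\begin{proof}
Take $\gamma_j=\mu$ for $j\in\{t_1,\dots,t_k\}$ and $\gamma_j=1$ otherwise. This is a schedule, and $\Phi_{0,t}=\mu^k$. A disturbance $w_r$ with $r\in\I_{[t_{m+1},t_m-1]}$ enters only $d_{r+1}$ and $\omega_{r+1},\dots,\omega_{r+N}$. For $m\ge2$ we have $r+N<t_{m-1}$. Therefore $\Phi_{j,t}\le\mu^{[m-1]_+}$ for $j\le\min\{r+N,t\}$ and all $m$. Now use \eqref{eq:main} with $\delta=0$, and \eqref{eq:peak}.
\end{proof}

\begin{cor}\label{cor:conv}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\sum_ta_t=\infty$ and $\sum_t|w_t|<\infty$. Then $\Gamma_t\to0$. Under rule (c), this holds in mean and almost surely. For $\eps=0$, the first condition reads $\sum_t\alpha_t=\infty$.
\end{cor}

\begin{proof}
Take $\delta=0$ and the constant schedule. By \eqref{eq:exp}, $\Phi_{r,t}\to0$ as $t\to\infty$ for each $r$. The sequence $d_r+3K\omega_r$ is summable, so the right-hand side of \eqref{eq:main} tends to zero by dominated convergence. Under rule (c), the proof of the theorem shows that this right-hand side also bounds the mean of $B_t\ge\Gamma_t$. By \eqref{eq:rec}, $B_t+\sum_{r>t}(d_r+3K\omega_r)$ is a non-negative supermartingale. Hence $B_t$ converges almost surely, and the limit is zero by Fatou's lemma.
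\end{proof}

\begin{rem}[Comparison with earlier bounds]\label{rem:compare}
Up to constants, \eqref{eq:cor1} is the bound of \citet{Schiller2024}, now obtained from data alone and for times $t_m$ that need not be congruent to $t$ modulo $N$. Their count refers to the pair formed by the true segment and their own minimizer. That event is specific to their estimator, and we replace it by a property of the true segment. By Lemma~\ref{lem:pairs}, a window in which the true segment forms an observable pair with all competitors counts in both results, provided that $Q$ is large enough and $\cv\so\le\sigma$.

For fixed $\mu$, the inequality $\cv\so\le\sigma$ holds for all large $N$, because $\so\to0$ while $\sigma$ has a positive limit. In fact, it can be met together with \eqref{eq:horizon} for every $N\ge6\cv^2$ that satisfies their horizon condition (Appendix~\ref{app:horizon}). We do not claim that our gains or our contraction factor are numerically smaller. For constant parameters, the monitored scheme of \citet{Schiller2023d} discounts the disturbances of unexcited periods, whereas \eqref{eq:peak} retains their peak.
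\end{rem}

\begin{rem}[Conservative steps]
Optimality in Steps 2 and 3 is used only for \eqref{eq:P4}. Suppose that, for $t\ge N$, $\zeta_t\in\mathbb Z$ is arbitrary and $\theta_t\in\{0\}\cup[\eps,1]$ is any value satisfying \eqref{eq:test}, for example one obtained from a relaxation. Then \eqref{eq:rec} holds with $p_t=\theta_t$. For rules (a) and (b), the bound \eqref{eq:main} thus remains true with the known numbers $\theta_j$ in place of $a_j$. A local solver may overestimate $\theta_t^*$, and this case is not covered.
\end{rem}

\subsection{Sharpness}\label{sec:sharp}

Consider the scalar system
\begin{equation}\label{eq:scalar}
x_{t+1}=0,\qquad z_{t+1}=z_t+w_{1,t},\qquad y_t=u_tz_t+w_{2,t},
\end{equation}
with $u_t\in[0,1]$ and no other constraints. It satisfies our assumptions with $V=|z-\tilde z|$, $W=|x-\tilde x|^2$, $\ew=1/16$, $N=1$, and $Q=2I$. Any two segments in $\F_t$ satisfy $u_{t-1}\Delta z_t=u_{t-1}\Delta w_{1,t-1}-\Delta w_{2,t-1}$, so $u_{t-1}|\Delta z_t|\le|\Delta w_{t-1}|$. The differences $\Delta x=0$, $\Delta z=1$, $\Delta w_{t-1}=(0,-u_{t-1})$ are possible. Therefore
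\[
u_{t-1}\le\alpha_t\le\sqrt2\,u_{t-1}.
\]

In the next result, an estimator is any map from the initial estimates, the whole input sequence, and $y_0,\dots,y_{t-1}$ to $\hat z_t$. We write $e_t$ for $|\hat z_t-z_t|$, or for its mean if the estimator is randomized. We take $\hat x_0=x_0=\hat z_0=0$ and call the trajectory with $z\equiv1$ and $w\equiv0$ \emph{nominal}.

\begin{prop}\label{prop:lower}
Every estimator for \eqref{eq:scalar} has the following properties.
\begin{enumerate}[(i)]
\item If $\sum_t\alpha_t<\infty$, then $e_t\not\to0$ on some trajectory with summable disturbances.
\item If $e_t\le G(e_0+\sum_{r<t}|w_r|)$ on all trajectories, then $e_t\ge1-\sqrt2\,G\sum_{j=1}^t\alpha_j$ on the nominal trajectory.
\item Let $u\equiv\eps>0$. If $e_t\le G(e_0+\sup_r|w_r|)$ on all trajectories with constant parameter, and $e_t\to0$ on the nominal one, then $G\ge1/(\sqrt2\,\eps)$.
\item Let $u_r=0$ and $\nu_r\ge0$ for $r\in\I_{[\tau,t-1]}$. Every trajectory up to time $\tau$ has a continuation with $w_r=\pm(\nu_r,0)$ on this interval and $e_t\ge\sum_{r=\tau}^{t-1}\nu_r$.
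\end{enumerate}
\end{prop}

\begin{proof}
The trajectory with $z\equiv0$ and $w_t=(0,u_t)$ has the same outputs as the nominal one. Hence the two errors add up to at least one at every time. This second trajectory has $e_0=0$ and $|w_t|=\sqrt2u_t\le\sqrt2\alpha_{t+1}$, which gives (i)--(iii). For (iv), the continuations with all signs positive and all signs negative have the same outputs before time $t$, and their parameters at time $t$ differ by $2\sum_r\nu_r$.
\end{proof}

By (i), the condition $\sum_t\alpha_t=\infty$ in Corollary~\ref{cor:conv} cannot be replaced by a weaker condition on the levels. By (ii), an estimator with a finite disturbance gain needs a fixed amount of accumulated level to halve its error, as in \eqref{eq:exp}. By (iii), the factor $1/\eps$ in \eqref{eq:peak} has the optimal order.

By (iv), the drift must be summed over unobservable periods. In particular, infinitely many windows of level one together with $w_t\to0$ do not ensure convergence for any estimator that uses only the data. To see this, let $u_r=0$ and $\nu_r=1/r$ on the intervals $[2\cdot4^k,4^{k+1})$, let $u_r=1$ and $w_r=0$ elsewhere, and apply (iv) to one interval after another. The error at the end of each interval is at least $\ln2$.

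\section{Example}

For the modified Chua circuit \citep{Yang2015} simulated in \citet{Schiller2024}, we can determine exactly when convergence is possible. The system is
\begin{align*}
x_1^+&=x_1+0.128\,(x_2-0.6x_1+1.1x_1^2-zx_1^3)+u+w_1,\\
x_2^+&=x_2+0.01\,(x_1-x_2+x_3)+w_2,\\
x_3^+&=x_3-0.191\,x_2+w_3,\\
z^+&=z+w_4,\qquad y=x_1+w_5,
\end{align*}
where we have added a known input $u$, which may be zero. The constraints are $\mathbb X=[-1,3]\times[-1,1]\times[-3,3]$ and $\mathbb Z=[0.2,0.8]$, and the other sets are whole spaces.

Assumption~\ref{ass:V} holds with the convex function $V=|z-\tilde z|$. The matrix
\[
A=\begin{bmatrix}0.99&0.01\\-0.191&1\end{bmatrix}
\]
of the $(x_2,x_3)$-subsystem has the characteristic polynomial $\lambda^2-1.99\lambda+0.99191$. Its roots are complex with squared modulus $0.99191$, so $A$ is Schur stable. Since $\Delta x_1=\Delta y-\Delta w_5$ and $\mathbb X\times\mathbb Z$ is compact, differences of trajectories satisfy
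\[
\Delta x^+=\begin{bmatrix}0&0.128&0\\0&0.99&0.01\\0&-0.191&1\end{bmatrix}\Delta x+O\big(|\Delta y|+|\Delta z|+\|\Delta w\|\big).
\]
This matrix is also Schur stable. A quadratic Lyapunov function for it and Young's inequality give Assumption~\ref{ass:W}.

\begin{prop}\label{prop:chua}
Apply the estimator with $\eps=0$, rule (b), and $N\ge4$ and $\mu$ satisfying \eqref{eq:horizon}. Consider a trajectory with $\sum_t|w_t|<\infty$.
\begin{enumerate}[(i)]
\item If $\sum_t|x_{1,t}|^3=\infty$, the state and parameter errors tend to zero.
\item Otherwise, there is a second trajectory with summable disturbances and the same inputs and outputs such that no estimator converges on both.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $t\ge N$ and $\xi\in\F_t$. Write $\Delta$ for the difference between $\xi$ and the true segment, and let $\Omega:=\sum_{j=t-N}^{t-1}|\Delta w_j|$. The constants in $O(\Omega)$ below do not depend on $t$ or $\xi$. For $j\in\I_{[t-N,t-1]}$, we have $\Delta x_{1,j}=-\Delta w_{5,j}=O(\Omega)$ and $\Delta z_j=\Delta z_t+O(\Omega)$. The first state equation therefore gives
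\[
\Delta x_{2,j}=x_{1,j}^3\,\Delta z_t+O(\Omega),\qquad j\in\I_{[t-4,t-2]}.
\]
The other two state equations and the Cayley--Hamilton theorem for $A$ give
\[
\Delta x_{2,t-2}-1.99\,\Delta x_{2,t-3}+0.99191\,\Delta x_{2,t-4}=O(\Omega).
\]
Hence $|\pi_t||\Delta z_t|\le L\Omega$ for some constant $L>0$, where
\[
\pi_t:=x_{1,t-2}^3-1.99\,x_{1,t-3}^3+0.99191\,x_{1,t-4}^3 .
\]
Enlarging $L$ so that $|\pi_t|\le L$ for all $t$, we obtain $\alpha_t\ge|\pi_t|/L$. The sequence $x_{1,t}^3$ solves a Schur stable linear recursion driven by $\pi_t$. If $\pi_t$ were absolutely summable, then $x_{1,t}^3$ would be too. Thus $\sum_t\alpha_t=\infty$, and Corollary~\ref{cor:conv} applies.

(ii) The parameter converges because its increments are summable. So there are $T$ and $\phi\in\{-0.1,0.1\}$ with $z_t+\phi\in\mathbb Z$ for all $t>T$. Add $\phi$ to $w_{4,T}$, and add $0.128\,\phi\,x_{1,t}^3$ to $w_{1,t}$ for all $t>T$. The new disturbance is summable, the states and outputs are unchanged, and the parameter is shifted by $\phi$ for all $t>T$.
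\end{proof}

For instance, with $w=0$ and a suitable input, one can have $x_{1,t}=x_{1,0}(t+1)^{-1/3}$ for a small $x_{1,0}>0$ and $x_{2,0}=x_{3,0}=0$. Shifting the parameter on a single window, compensated through $w_1$ as in (ii), shows that $\alpha_t=O(1/t)$. The levels then fall below every fixed threshold and are square summable, yet the estimates converge.

Two questions remain open here. We do not know whether a deterministic estimator with bounded memory can achieve \eqref{eq:main} with $\eps=0$ when $V$ is not convex. Also, as in \citet{Schiller2024}, a window counts only if it is informative about the whole parameter vector, so our bound does not combine different directions that are excited in distant windows.

\appendix

\section{Proof of Lemma~\ref{lem:state}}\label{app:state}

We use the standard comparison with the cost of the true trajectory, cf.\ \citet{Knuefer2023} and \citet{Schiller2023c}. Let $n:=N_t$, write $\Delta$ for the difference between $\xi^*$ and $\xi^\circ$, and put $\Omega:=\sum_{j=t-n}^{t-1}|\Delta w_j|$. By Assumption~\ref{ass:V},
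\[
\|\Delta z_j\|_{\underline V}\le|\Delta z_{t-n}|+\Omega,\qquad j\in\I_{[t-n,t]}.
\]
Both segments have the same outputs. Iterating \eqref{eq:W} and using the definition of $\beta$ therefore gives
\[
W(\hat x_t,x_t)\le\ew^n|\Delta x_{t-n}|^2+\beta^2(|\Delta z_{t-n}|+\Omega)^2+\Omega^2 .
\]
We take the square root and use \eqref{eq:equiv}, the triangle inequality, and optimality of $\xi^*$:
\begin{align*}
|\hat x_t-x_t|&\le\cw\big(\ew^{n/2}|\Delta x_{t-n}|+\beta|\Delta z_{t-n}|+(1+\beta)\Omega\big)\\
&\le\cw\big(J_t(\xi^*)+J_t(\xi^\circ)\big)\le2\cw J_t(\xi^\circ).
\end{align*}
Moreover, $J_t(\xi^\circ)\le(\ew^{n/2}/\kappa+\beta\cv)\Gamma_{t-n}+(1+\beta)\omega_t$. Since $2\kappa\beta\cv\cw=\mu-\rho$, we obtain
\[
\kappa|\hat x_t-x_t|\le\big(2\cw\ew^{n/2}+\mu-\rho\big)\Gamma_{t-n}+\frac{(\mu-\rho)(1+\beta)}{\beta\cv}\,\omega_t .
\]
The coefficient of $\omega_t$ is at most $1+1/\beta\le K$. If $t\ge N$, the first term equals $\mu\Gamma_{t-N}$. If $t<N$, it is at most $3\cw\Gamma_0=\mu\Gamma_{t-N}$. \qed

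\section{Proof of Lemma~\ref{lem:param}}\label{app:param}

Inequality \eqref{eq:P2} is \eqref{eq:V} with $w=0$. For $t<N$ we have $\theta_t=a_t=0$, and there is nothing more to prove. Let $t\ge N$, and put $D:=|\bar z_t-z_t|$ and $s^\circ:=s(\xi^\circ)$. By \eqref{eq:const},
\begin{equation}\label{eq:s}
s^\circ=\mu c\kappa|\hat x_{t-N}-x_{t-N}|\le\mu c\,\Gamma_{t-N}.
\end{equation}

\emph{Proof of \eqref{eq:P3}.} If $\theta_t>0$, then \eqref{eq:test} holds for $\theta=\theta_t$ and $\xi=\xi^\circ$. Thus
\[
V(\zeta_t,z_t)\le|\zeta_t-z_t|\le8cD+2s^\circ+2\omega_t/\theta_t .
\]
By \eqref{eq:equiv} and \eqref{eq:P2}, $8cD\le\frac\mu2(\Gamma_{t-1}+d_t)$. By \eqref{eq:s}, $2s^\circ\le\frac\mu8\Gamma_{t-N}$. Since $d_t\le\omega_t/\theta_t$ and $K\ge5/2$, the claim follows.

\emph{Proof of \eqref{eq:P4}.} Let $\theta_t<a_t$. Then $\alpha:=\alpha_t=a_t$ is positive and at least $\eps$. We have $\theta_t^*<\alpha$, since otherwise Step~3 would give $\theta_t=\theta_t^*\ge a_t$. We show that
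\begin{equation}\label{eq:claim}
cD\le\max\{s^\circ,\ \omega_t/\alpha\}.
\end{equation}
Together with \eqref{eq:s}, $V(\bar z_t,z_t)\le D$, and $K\ge1/c$, this gives \eqref{eq:P4}.

Suppose that \eqref{eq:claim} fails, so that $s^\circ<cD$ and $\omega_t/\alpha<cD$. For $\xi\in\F_t$, let $E(\xi):=|z_t(\xi)-z_t|$. By \eqref{eq:level} and the triangle inequality,
\begin{equation}\label{eq:E}
E(\xi)\le s(\xi)+s^\circ+\frac{\omega(\xi)+\omega_t}{\alpha}\le s(\xi)+\frac{\omega(\xi)}{\alpha}+2cD .
\end{equation}

We first bound the error of the candidate. Since $s^\circ<cD$, the true segment is feasible in \eqref{eq:cand}. The infimum there is thus at most $\omega_t<\alpha cD$. So all but finitely many members $\xi$ of any minimizing sequence satisfy $\omega(\xi)/\alpha\le cD$. By feasibility, they also satisfy $s(\xi)\le cE(\xi)+cD$. Inserting both bounds in \eqref{eq:E} and using $c\le1/16$ gives
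\[
E(\xi)\le\frac{4cD}{1-c}\le5cD .
\]
In particular, $z_t(\xi)$ is bounded along every minimizing sequence, so the fallback in Step~2 is not used, and $|\zeta_t-z_t|\le5cD$.

Now let $\xi\in\F_t$ be arbitrary. Using the triangle inequality, $8c\le1/2$, and \eqref{eq:E}, we get
\begin{align*}
|\zeta_t-z_t(\xi)|-8c|\bar z_t-z_t(\xi)|&\le5cD+E(\xi)-8c\big(D-E(\xi)\big)\\
&\le\tfrac32E(\xi)-3cD\le\tfrac32\Big(s(\xi)+\frac{\omega(\xi)}{\alpha}\Big).
\end{align*}
Hence $\theta=\alpha$ satisfies \eqref{eq:test}. This contradicts $\theta_t^*<\alpha$ and proves \eqref{eq:claim}. \qed

\section{The horizon comparison in Remark~\ref{rem:compare}}\label{app:horizon}

The contraction condition of \citet{Schiller2024} implies
\[
4\cw^2\,c_1(c',N)\max\{1,\lmax(\overline V,S_{\mathrm o})\}\big(\ew^N+\lmax(P_{\mathrm o},\overline W)\eta_{\mathrm o}^N\big)<1 .
\]
Here $c_1(r,N)=\max\{r,\lmax(S_{\mathrm w},\underline V)/\ew\}(N+1)\sum_{j=0}^N\eta^j$ for some $\eta\in(\ew,1)$, and $c'\ge8\cv^2c_1(1,N)$. We have $c_1(1,N)\ge(N+1)\max\{1,\beta^2\}$ and $c_1(c',N)\ge(N+1)c'$. Consequently,
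\[
32\cv^2\cw^2(N+1)^2\max\{1,\beta^2\}\max\{\ew^N,\so^2\}<1 .
\]
If $N\ge6\cv^2$, this yields $\rho<1/(7\sqrt8)<0.051$ and
\[
\cv\so<\frac{1}{6\sqrt{32}\,\beta\cv^2\cw}<\frac{1-\rho}{32\,\beta\cv^2\cw}.
\]
The last expression is the limit of $\sigma=\mu^2(\mu-\rho)/(32\beta\cv^2\cw)$ as $\mu\to1$. Thus \eqref{eq:horizon} and $\cv\so\le\sigma$ both hold for $\mu<1$ close enough to one. \qed

\end{document}
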